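\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Locally Minimax Nonlinear Finite Difference Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite difference (FD) estimators recover a derivative from noisy simulation outputs. For a five times continuously differentiable performance measure, Liang, Liu and Zhang showed that recycling pilot samples gives a mean squared error (MSE) of order $n^{-2/3}$, sometimes with a smaller constant than the optimally tuned central difference. We determine how far this can be improved. With $s\ge3$ derivatives the best order is $n^{-(s-1)/s}$. We prove that the best constant holding uniformly near a model, over all sequential designs and all estimators, is governed by one number $\kappa_s$, the same for every noise distribution. A sample-driven estimator comes arbitrarily close to it. This estimator has to be nonlinear: the best constant $\lambda_s$ for linear FD estimators, pilot-tuned or not, satisfies $0.8\lambda_s\le\kappa_s<\lambda_s$. Finally, we attain $\lambda_s$ assuming only finite variance, with explicit formulas for $s=3$ and $s=5$.
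\end{abstract}

\section{Introduction}

Sensitivity analysis and simulation optimization need derivatives of an expected performance $\alpha(\theta)$. When the simulator is a black box, these have to be computed from noisy outputs at nearby parameter values. The usual tool is the central finite difference (CFD). With $n$ sample pairs and the best perturbation, its MSE is of order $n^{-2/3}$. The best perturbation depends on unknown features of the model, so this benchmark is called the oracle CFD.

\citet{LLZ24} estimate the perturbation from pilot samples and then transform those samples so that they can be reused. Their main result, Theorem~4, expands the bias, variance and MSE of the resulting correlation-induced estimator (Cor-CFD) when $\alpha$ has five continuous derivatives. The MSE is of order $n^{-2/3}$. Its constant may be smaller or larger than that of the oracle, depending on the model and the pilot design.

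This paper asks for the best possible theorem of that kind. Higher-order formulas are known to give the order $n^{-4/5}$ under the same smoothness, so the real question concerns the constant. At a single model the constant can be made as small as one likes, at the expense of models close to it. We therefore measure the largest MSE over a shrinking neighborhood of the model, as in the local minimax theory of \citet{Hajek72}. Two issues arise. The first is to find the smallest constant allowed by any use of the budget, and to reach it without knowing the model. The second is whether a well-tuned FD formula is enough to do so.

\subsection{Main Contributions}

1. \textit{We identify the exact local minimax MSE and construct an estimator that approaches it.} For every $s\ge3$, the normalized local minimax MSE converges to a limit governed by a constant $\kappa_s$, the value of a Gaussian design problem (Theorem~\ref{thm:main}). The lower bound covers all sequential, randomized and nonlinear procedures, and it holds at non-Gaussian models too. The upper bound is attained, to any prescribed accuracy, by one estimator that works for all models.

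2. \textit{We prove that no linear FD estimator is locally minimax.} The best constant for linear FD estimators is an explicit number $\lambda_s$, even if a small pilot is used in an arbitrary way (Theorem~\ref{thm:linear}). We show that $\kappa_s<\lambda_s$ for every $s\ge3$, and that the gain is at most 20\%. In particular, the oracle CFD can be beaten uniformly with only three derivatives.

3. \textit{We give an explicit estimator that improves on Cor-CFD at every model.} Under the assumptions of Theorem~4 of \citet{LLZ24}, its bias is negligible and
\begin{equation}\label{eq:five}
\MSE=\frac{25}{16}\left(\frac{4D^2\sigma^8(\theta_0)}{n^4}\right)^{1/5}+o(n^{-4/5}),\qquad D=\frac{\alpha^{(5)}(\theta_0)}{120}.
\end{equation}
It attains $\lambda_5$, and no procedure improves its guarantee on one neighborhood without exceeding it on another (Proposition~\ref{prop:adm}). The proof uses only two moments. The exchanges of limits and expectations that \citet{LLZ24} assume for their estimator are proved here for ours.

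We do not obtain $\kappa_s$ in closed form. The nonlinear estimator comes from an existence argument, and the gap $\lambda_s-\kappa_s$, though positive, may be small.

\subsection{Literature Review}

The optimal CFD perturbation is analyzed by \citet{FG89} and \citet{ZS93}. \citet{LL20} estimate it from a pilot. \citet{LLP26} prove that a negligible pilot matches the oracle CFD to first order, and compare it with positively weighted CFD schemes. \citet{LZZ23} improve on a CFD with a given tuning constant by reweighting runs. These results concern the order $n^{-2/3}$. Our calibration step follows their use of a pilot and that of \citet{LLZ24}.

The closest optimality result is that of \citet{LLZ21}. On a class with bounded cubic Taylor remainder, they show that the CFD is minimax among linear estimators. They also show that it is within a factor of about $8.6$ of all estimators with points fixed in advance. Their class contains the functions with bounded third derivative, so Appendix~\ref{app:gap} reduces this factor to $1.25$ and allows sequential designs. Our strict improvement on the CFD concerns bounded third derivatives and is not claimed for their larger class.

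Higher-order formulas for noisy gradients go back to \citet{Fabian67}, and \citet{EFM95} optimize their nodes when the number of nodes is minimal. The formulas that best trade operator norm against worst-case error solve a problem of \citet{Stechkin67}; see \citet{Arestov67} for $s=4,5$ and \citet{Domar68} and \citet{Buslaev81} in general. They are dual to the inequality of \citet{Kolmogorov39}. Proposition~\ref{prop:stencil} and the weights in Section~\ref{sec:impl} belong to that theory, and we include their proofs for completeness.

Several statistical ideas are also borrowed. One-dimensional subproblems and the link with optimal recovery come from \citet{DL91} and \citet{Donoho94}, and the rescaling from \citet{DLow92}. \citet{SS82} first showed that nonlinear estimators can improve on linear minimax estimators of a function value. Their design is given, whereas here the linear competitor may also choose its design. Superefficiency at fixed functions is studied by \citet{BLZ97}. Gaussian limits of sequential experiments with finitely many arms appear in \citet{Adusumilli21}; we need a continuum of arms and use Skorokhod embedding.

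\subsection{Organization}

Section~\ref{sec:back} sets up the problem and Section~\ref{sec:pilot} describes the pilot. Sections~\ref{sec:linear} and~\ref{sec:nonlinear} construct and analyze the linear and nonlinear estimators. Section~\ref{sec:impl} gives explicit weights, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Background}\label{sec:back}

Let $\theta_0$ be an interior point of an interval $\Theta$. A run at $\theta$ returns $Y(\theta)=\alpha(\theta)+\xi(\theta)$. Given the past, $\xi(\theta)$ has a law $\nu_\theta$ with mean $0$ and variance $\sigma^2(\theta)$. The target is $\alpha'(\theta_0)$ and the budget is $n$ sample pairs, that is, $2n$ runs. An \emph{estimator} $T=T_n$ may choose each point from earlier outputs, may randomize, and may return any measurable function of the data. The CFD with $m$ pairs is
\[
\wh\Delta_{m,h}=\frac1m\sum_{i=1}^m\frac{Y_i(\theta_0+h)-Y_i(\theta_0-h)}{2h}.
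\]
Fix an integer $s\ge3$.

\begin{assumption}\label{a:smooth}
$\alpha$ is $C^s$ near $\theta_0$, and $L=\alpha^{(s)}(\theta_0)\ne0$.
\end{assumption}
\begin{assumption}\label{a:var}
$\sigma$ is continuous at $\theta_0$, and $\sigma_0=\sigma(\theta_0)>0$.
\end{assumption}
\begin{assumption}\label{a:ui}
The variables $\xi(\theta)^2$, for $\theta$ near $\theta_0$, are uniformly integrable.
\end{assumption}

Theorem~4 of \citet{LLZ24} uses Assumption~\ref{a:smooth} for both $s=3$ and $s=5$, together with Assumption~\ref{a:var}. Assumption~\ref{a:ui} follows from the fourth-moment condition in their analysis of the pilot (their Theorem~1).

Write $\|g\|$ for the supremum norm and $|g|_s$ for the Lipschitz constant of $g^{(s-1)}$. A function on a compact interval extends to $\R$ with the same $|g|_s$ by its Taylor polynomials at the endpoints. For functions on $\R$, let
\[
\cF_M=\{g:\ |g|_s\le1,\ \|g\|\le M\}.
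\]

For $\rho>0$, let $\cN_n(\rho)$ consist of the models $\wt Y$ with the following two properties:
\begin{itemize}
\item the mean function is $\alpha+u$, with $|u|_s\le\rho$;
\item for each $\theta$, there is a coupling with $\E(\wt Y(\theta)-Y(\theta))^2\le n^{-2/5}$.
\end{itemize}
The second property gives $\|u\|\le n^{-1/5}$, and it puts the centered noises within $n^{-1/5}$ of each other in $L^2$. Let $\cN_n(0)$ contain only $Y$. The normalized local MSE is
\[
\cR_n(T,\rho)=\eps_n^{2-2s}\sup_{\wt Y\in\cN_n(\rho)}\E_{\wt Y}\bigl(T_n-(\alpha+u)'(\theta_0)\bigr)^2,
\qquad \eps_n=\left(\frac{\sigma_0^2}{2n}\right)^{1/(2s)}.
\]
Any upper bound on $\cR_n$ bounds the MSE at $Y$ itself.

The constants involve Euler splines. Let $\varphi_m$ be the $m$-fold periodic, mean-zero antiderivative of a square wave with values $\pm1$ and period $4$, translated so that $\varphi_m(0)=0<\varphi_m'(0)$. It is odd and increases on $[-1,1]$ from $-\|\varphi_m\|$ to $\|\varphi_m\|$. Also $\varphi_m(x+2)=-\varphi_m(x)$ and $\varphi_m'(x)=\varphi_{m-1}(x+1)$. We use the following classical result \citep{Kolmogorov39,Korneichuk91}.

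\medskip\noindent\textbf{Kolmogorov's theorem.} \textit{Let $m\ge2$, and let $g:\R\to\R$ satisfy $\|g\|\le\|\varphi_m\|$ and $|g|_m\le1$. Then $\|g^{(k)}\|\le\|\varphi_m^{(k)}\|$ for $k<m$. Moreover, $|g'(x)|\le|\varphi_m'(y)|$ whenever $g(x)=\varphi_m(y)$.}\medskip

By scaling,
\begin{equation}\label{eq:kolm}
\|g'\|\le C_s\|g\|^{1-1/s}|g|_s^{1/s},\qquad C_s=\varphi_s'(0)/\|\varphi_s\|^{1-1/s}.
\end{equation}
Define
\[
\lambda_s=C_s^2\,\frac{(s-1)^{1-1/s}}{s}.
\]
On $[-1,1]$ we have $\varphi_3=x/2-x^3/6$ and $\varphi_5=5x/24-x^3/12+x^5/120$. Hence $\lambda_3=(3/16)^{1/3}$ and $\lambda_5=\frac{125}{64}15^{-2/5}\approx0.661$. For $s=3$, the MSE of the oracle CFD is $(\lambda_3|L|^{2/3}+o(1))\eps_n^4$.

Let $\psi_A(x)=z^s\varphi_s(x/z)$, with $z$ chosen so that $\|\psi_A\|=A$, and let $\psi=\psi_{\sqrt{s-1}}$. Then
\begin{equation}\label{eq:psi}
|\psi_A|_s=1,\qquad \psi_A'(0)=C_sA^{1-1/s},\qquad \psi'(0)^2=s\lambda_s.
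\end{equation}

\section{A Pilot for Constant Estimation}\label{sec:pilot}

The estimators are tuned for the radius $\rho_0=\eta|L|$, where $\eta>0$ is chosen by the user. The default $\eta=1$ protects against local changes in $\alpha^{(s)}$ as large as $\alpha^{(s)}(\theta_0)$ itself.

Put $\ell=\log n$ and $n_b=\lceil\sqrt n\,\rceil$. For $k=0,\dots,s$, let $\bar Y_k$ be the mean of $n_b$ runs at $\theta_0+k/\ell$. Take $n_b$ further pairs $(Y_i,Y_i')$ at $\theta_0$, and set
\[
\wh L=\ell^s\sum_{k=0}^s(-1)^{s-k}\binom sk\bar Y_k,\qquad S^2=\frac1{2n_b}\sum_{i=1}^{n_b}(Y_i-Y_i')^2.
\]
Let $\wh\sigma$ and $\wh\rho$ be $S$ and $\eta|\wh L|$, each clipped to $[1/\ell,\ell]$. The perturbation is
\begin{equation}\label{eq:h}
\wh h=\left(\frac{\wh\sigma^2}{2n\wh\rho^{\,2}}\right)^{1/(2s)}=\eps_n\rho_0^{-1/s}\left(\frac UV\right)^{1/s},\qquad U=\frac{\wh\sigma}{\sigma_0},\quad V=\frac{\wh\rho}{\rho_0}.
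\end{equation}

\begin{lemma}\label{lem:pilot}
Suppose that Assumptions~\ref{a:smooth} and~\ref{a:var} hold, and let $\rho\ge0$ and $p\le2$. Uniformly over $\cN_n(\rho)$,
\[
\E|U^pV^q-1|\to0\quad(q\in\R),\qquad \E\bigl[U^pV^q(\wh L-L)^2\bigr]\to0\quad(q\le0).
\]
\end{lemma}

The proof is in Appendix~\ref{app:pilot}. The condition $L\ne0$ only serves to set the radius. It can be dropped if the user supplies $\rho_0$ and sets $\wh\rho=\rho_0$.

\section{The Optimal Linear FD Estimator}\label{sec:linear}

\subsection{Constructing the Estimator from an Optimal Stencil}

For finitely many nodes $x_j>0$ and weights $w_j$, write $w[g]=\sum_jw_j\,(g(x_j)-g(-x_j))/2$. We call $w$ a \emph{stencil} if $w[p]=p'(0)$ for all polynomials $p$ of degree less than $s$. Its noise and bias factors are
\[
W(w)=\sum_j|w_j|,\qquad \beta(w)=\sup_{|g|_s\le1}|w[g]-g'(0)|.
\]

\begin{proposition}\label{prop:stencil}
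The infimum of $W^2+\beta^2$ over stencils is $\lambda_s$. Along every minimizing sequence, $W^2\to(s-1)\lambda_s/s$ and $\beta^2\to\lambda_s/s$.
\end{proposition}

Let $w=w^{(n)}$ run through a minimizing sequence so slowly that the number of nodes $J_n$ and the largest node are $O(\log n)$. Put $n_2=n-(s+3)n_b-J_n$ and $m_j=\lceil n_2|w_j|/W\rceil$. With fresh runs, form
\begin{equation}\label{eq:lin}
T_n^{\rm lin}=\sum_jw_jx_j\wh\Delta_{m_j,\,x_j\wh h}-\wh L\,\wh h^{s-1}\,w[x^s/s!].
\end{equation}
The pilot is thus used twice, to set the perturbation and to remove the leading bias.

\subsection{Asymptotic Analyses of the Linear Estimator}

Call $T$ a \emph{linear FD estimator} if, after a pilot of $o(n)$ runs, it fixes all remaining points and returns an affine function of their outputs. The points and coefficients may depend arbitrarily on the pilot and on auxiliary randomness. This class contains \eqref{eq:lin}, all weighted and higher-order FD formulas, the estimator of \citet{LLP26}, and Cor-CFD with a pilot of size $o(n)$.

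\begin{theorem}\label{thm:linear}
Suppose that Assumptions~\ref{a:smooth} and~\ref{a:var} hold, and put
\[
\Phi(\rho)=\lambda_s\rho_0^{2/s}\,\frac{s-1+\rho^2/\rho_0^2}{s}.
\]
\begin{itemize}
\item[(i)] At the model $Y$, $\Bias[T_n^{\rm lin}]=o(\eps_n^{s-1})$, and both the variance and the MSE equal $(\Phi(0)+o(1))\eps_n^{2s-2}$.
\item[(ii)] For every $\rho\ge0$, $\limsup_n\cR_n(T^{\rm lin},\rho)\le\Phi(\rho)$.
\item[(iii)] If Assumption~\ref{a:ui} also holds, every linear FD estimator satisfies $\liminf_n\cR_n(T,\rho)\ge\lambda_s\rho^{2/s}$ for every $\rho>0$.
\end{itemize}
\end{theorem}

Both results are proved in Appendix~\ref{app:linear}. Since $\Phi(\rho_0)=\lambda_s\rho_0^{2/s}$, the estimator \eqref{eq:lin} is the best linear FD estimator at radius $\rho_0$. For $s=5$ and $\eta=1$, part (i) is \eqref{eq:five}. For $s=3$ and $\eta=1$, it gives two thirds of the oracle MSE at every model, with no sign condition and no fifth derivative.

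\section{The Nonlinear FD Estimator}\label{sec:nonlinear}

\subsection{Constructing the Estimator from a Gaussian Problem}

An $N$-step \emph{rule} chooses $x_1,\dots,x_N\in\R$ sequentially, possibly at random. It observes $g(x_i)+\sqrt N Z_i$, with independent standard normal $Z_i$, and returns $t$. Spending a share $p$ of the steps at one point gives an average with variance $1/p$. As $N$ is arbitrary, any rational shares can be used. Put $\risk(t,g)=\E(t-g'(0))^2$ and
\[
\kappa_s=\sup_{M<\infty}\ \inf_{N,\,t}\ \sup_{g\in\cF_M}\risk(t,g).
\]
The rules in this definition depend on $M$ and may sample arbitrarily far away. The next lemma removes both features.

\begin{lemma}\label{lem:local}
For each $\delta>0$ there is a rule $t$, with queries in a bounded interval, such that $\risk(t,g)\le\kappa_s+\delta$ whenever $|g|_s\le1$. Moreover, there is a constant $C$ such that, if the rule is fed $g(x_i)+\zeta_i$ for any $g$ and any numbers $\zeta_i$, then
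\begin{equation}\label{eq:growth}
|t-g'(0)|\le C\bigl(1+|g|_s+\max_i|\zeta_i|\bigr).
\end{equation}
\end{lemma}

Take this rule, with $N$ steps, and put $c=1/(1+\delta)$ and $a_n=\wh\sigma/(c\sqrt{2n})$. After the pilot, divide the remaining runs into $N$ equal batches. When the rule asks for $x$, let $\bar Y$ be the mean of a batch at $\theta_0+\wh hx$, and give the rule
\begin{equation}\label{eq:feed}
\frac{\bar Y-\wh L(\wh hx)^s/s!}{a_n}+\sqrt{N(1-c^2)}\,Z,
\end{equation}
where $Z$ is a fresh standard normal variable. The estimator is $T_n^\delta=a_nt/\wh h$. It depends only on $s$, $\eta$ and $\delta$.

\subsection{Asymptotic Analyses of the Nonlinear Estimator}

The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:ui} hold.
\begin{itemize}
\item[(i)] For every $\rho>0$, with the infimum taken over all estimators,
\[
\lim_{n\to\infty}\ \inf_T\ \cR_n(T,\rho)=\kappa_s\rho^{2/s}.
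\]
\item[(ii)] For every $\delta>0$, $\ \limsup_n\cR_n(T^\delta,\rho_0)\le(1+\delta)^2(\kappa_s+\delta)\rho_0^{2/s}$.
\item[(iii)] $\max\{4/5,\ \pi^{-2/s}\}\,\lambda_s\le\kappa_s<\lambda_s$.
\end{itemize}
\end{theorem}

For small $\delta$, the estimator $T^\delta$ therefore has a strictly smaller local MSE at radius $\rho_0$ than every linear FD estimator. With $s=3$ and $\eta=1$, its largest MSE over the neighborhood is below the MSE of the oracle CFD at the center.

The gain at one radius has to be paid for at another, because the explicit curve $\Phi$ cannot be lowered by any procedure.

\begin{proposition}\label{prop:adm}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:ui} hold. If an estimator satisfies $\limsup_n\cR_n(T,\rho)\le\Phi(\rho)$ for all $\rho\ge0$, then $\cR_n(T,\rho)\to\Phi(\rho)$ for all $\rho\ge0$.
\end{proposition}

Theorem~4 of \citet{LLZ24} concerns one fixed model at a time. In that sense $\Phi(0)$ can be made arbitrarily small by decreasing $\eta$, but the order cannot be improved. This is the analogue for chosen designs of the limits to superefficiency in \citet{BLZ97}.

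\begin{proposition}\label{prop:baire}
Let the noise be standard normal, and let $\mathcal O$ be a nonempty open subset of the Banach space $C_b^s(\R)$. No estimator has $\MSE=o(n^{-(s-1)/s})$ at every $\alpha\in\mathcal O$.
\end{proposition}

For $s=5$ one may take $\mathcal O=\{\alpha:\alpha^{(3)}(\theta_0)\alpha^{(5)}(\theta_0)\ne0\}$. The proofs for this section are in Appendix~\ref{app:nonlinear}.

\section{Implementation}\label{sec:impl}

The linear estimator requires the pilot, the perturbation \eqref{eq:h}, and a stencil. For $s=3$, the single node $18^{1/6}$ with weight $18^{-1/6}$ is optimal. With $\eta=1$, \eqref{eq:lin} is then the CFD at the estimated oracle perturbation, minus its estimated bias.

For $s=5$, start from the nodes $2j+1$, $j\ge0$, and the weights
\begin{equation}\label{eq:weights}
w_j=\tfrac12\mathbf 1_{\{j=0\}}+c_0(-q)^j,\qquad q=5-2\sqrt6,\qquad c_0=\tfrac32\sqrt6-3.
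\end{equation}
Then proceed as follows.
\begin{enumerate}
\item Keep the terms with $j\le\lceil\log n\rceil$.
\item Recompute $w_0$ and $w_1$ from $\sum_jw_j(2j+1)=1$ and $\sum_jw_j(2j+1)^3=0$.
\item Multiply the nodes, and divide the weights, by $15^{1/5}$.
\end{enumerate}
Appendix~\ref{app:impl} shows that this is a minimizing sequence. It also shows that every four-point stencil has $W^2+\beta^2\ge0.736$, compared with $\lambda_5\approx0.661$. The pilot settings were chosen to keep the proofs short and have not been tuned for small budgets.

\section{Conclusions}\label{sec:concl}

Under the smoothness assumed for Cor-CFD, the attainable MSE is of order $n^{-4/5}$. Its best locally uniform constant is given by $\lambda_5$ for linear FD estimators and by the strictly smaller $\kappa_5$ for unrestricted ones. Both can be approached without knowledge of the model, and the same holds for every $s\ge3$. It remains open to evaluate $\kappa_s$, to find a simple rule that nearly attains it, and to decide whether the Gaussian problem requires a sequential design.

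\appendix

\section{Proofs in Section~\ref{sec:pilot}}\label{app:pilot}

All bounds are uniform over $\cN_n(\rho)$, and $n$ is large. By the mean value theorem for differences, $\E\wh L=L+o(1)+O(\ell^sn^{-1/5})$. Also $\Var\,\wh L=O(\ell^{2s}n^{-1/2})$. Thus $\wh L\to L$ in $L^2$, and the event $G=\{|\wh L-L|\le|L|/2\}$ has $\P(G^c)=O(\ell^{2s}n^{-1/2})$.

On $G$ we have $1/2\le V\le3/2$, and $V^q$ is always bounded by a constant times a power of $\ell$. Hence $V^q\to1$ in $L^1$. Now let $q\le0$. Where $|\wh L|\ge|L|/2$, the factor $V^q$ is bounded. The remaining event lies in $G^c$, and on it $|\wh L-L|\le2|L|$. Hence $\E[V^q(\wh L-L)^2]\to0$.

Let $S_0$ be the statistic $S$ under $Y$. Its square is an average of $n_b$ nonnegative i.i.d.\ variables with mean $\sigma_0^2$, so $S_0\to\sigma_0$ in $L^2$. Truncating the summands and applying Hoeffding's inequality shows that $\P(S_0<3\sigma_0/4)$ is exponentially small in $n_b$. Coupling the runs gives $\E(S-S_0)^2\le n^{-2/5}$. Therefore $U\to1$ in $L^2$ and $\P(U<1/2)=O(n^{-2/5})$. Since $U\ge1/(\sigma_0\ell)$, it follows that $U^p\to1$ in $L^1$ for all $p\le2$. Finally, $U$ is independent of $\wh L$, which proves Lemma~\ref{lem:pilot}. \qed

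\section{Proofs in Section~\ref{sec:linear}}\label{app:linear}

\subsection{Auxiliary Lemmas}

The first lemma is the equality case of Kolmogorov's inequality.

\begin{lemma}\label{lem:rigid}
If $\|g\|\le\|\varphi_s\|$, $|g|_s\le1$ and $g'(0)=\varphi_s'(0)$, then $g=\varphi_s$.
\end{lemma}

\begin{proof}
Let $m\ge2$, $\|F\|\le\|\varphi_m\|$, $|F|_m\le1$ and $F'(0)=\varphi_m'(0)$. We claim that $F=\varphi_m$ on $[-1,1]$. Kolmogorov's theorem gives $\|F'\|\le\|\varphi_{m-1}\|$. Let $\Psi$ be the inverse of $\varphi_{m-1}$ on $[-1,1]$. The function $\Psi\circ F'$ is $1$-Lipschitz. This is immediate for $m=2$. For $m>2$, it is continuous, and the comparison statement bounds its derivative by $1$ wherever $|F'|<\|\varphi_{m-1}\|$. Since $\Psi(F'(0))=1$,
\[
F'(x)\ge\varphi_{m-1}(1-|x|)=\varphi_m'(x),\qquad |x|\le1.
\]
Integration gives $F(1)-F(-1)\ge2\|\varphi_m\|$, which forces equality throughout and proves the claim.

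The claim gives $g=\varphi_s$ on $[-1,1]$. As $s\ge3$, this yields $g''(1)=-\varphi_{s-1}'(0)$. Apply the claim to $-g'(1+\cdot)$ with $m=s-1$ to get $g'=\varphi_s'$ on $[0,2]$. Now $-g(2+\cdot)$ satisfies the original hypotheses. Iterating, and doing the same for $-g(-\cdot)$, completes the proof.
\end{proof}

Let $\cK$ be the set of odd $g$ with $|g|_s\le1$ whose derivatives of order less than $s$ vanish at $0$. It is compact and metrizable under locally uniform convergence. If $|g|_s\le1$, the odd part of $g$ is a polynomial of degree less than $s$ plus a unique $\bar g\in\cK$. Hence $\beta(w)=\max_{g\in\cK}|w[g]|$. A \emph{prior} is a Borel probability measure on $\cK$.

\begin{lemma}\label{lem:dual}
For a prior $\Pi$, let $d^2$ be the infimum of $W(w)^2+\int w[g]^2\,d\Pi$ over stencils. Then $d^2\le\lambda_s$. If $d^2=\lambda_s$, then $\Pi$ is concentrated on $\{\bar\psi,-\bar\psi\}$.
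\end{lemma}

\begin{proof}
Assume $d>0$. Embed the finitely supported weights by $w\mapsto(w,w[\cdot])$ into $\ell^1((0,\infty))\oplus L^2(\Pi)$, where the squared norms of the two parts are added. The stencils form an affine subspace at distance $d$ from $0$. By the Hahn--Banach theorem, some functional of norm one equals $d$ on this subspace. It has the form $w\mapsto\sum_jw_jp(x_j)$, where
\[
p(x)=v(x)+\int\zeta(g)g(x)\,d\Pi(g),\qquad \|v\|^2+\|\zeta\|_2^2=1.
\]
It vanishes on all weights that annihilate the odd polynomials of degree less than $s$. By linear algebra $p$ is such a polynomial, and then $p'(0)=d$.

Extend $v$ to be odd, so that the display holds on $\R$. Then $v'(0)=d$ and $|v|_s\le\|\zeta\|_1\le\|\zeta\|_2$. By \eqref{eq:kolm},
\[
d^2\le C_s^2\|v\|^{2-2/s}\|\zeta\|_2^{2/s}\le C_s^2\Bigl(\frac{s-1}s\Bigr)^{1-1/s}\Bigl(\frac1s\Bigr)^{1/s}=\lambda_s.
\]
Equality forces $\|v\|^2=(s-1)/s$ and $|v|_s=\|\zeta\|_1=\|\zeta\|_2=s^{-1/2}$. Thus $|\zeta|=s^{-1/2}$ almost surely, and $\sqrt s\,v=\psi$ by Lemma~\ref{lem:rigid} and scaling. Consequently $\bar\psi=-\int\mathrm{sign}(\zeta(g))\,g\,d\Pi$.

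Between consecutive knots, $\bar\psi^{(s-1)}$ has slope $1$ or $-1$. An average of $1$-Lipschitz functions has such a slope on an interval only if almost all of them do. There are countably many intervals, so $g=-\mathrm{sign}(\zeta(g))\bar\psi$ almost surely.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\mathcal C\subset C(\cK)$ and $a\in\R$. Suppose that for each prior $\Pi$, some $f\in\mathcal C$ has $\int f\,d\Pi<a$. Then some finite convex combination of members of $\mathcal C$ has maximum less than $a$.
\end{lemma}

\begin{proof}
Otherwise the convex hull of $\mathcal C$ can be separated from the open convex set $\{f:\max f<a\}$. The separating functional is bounded above on that set, so it is positive. After normalization it is a prior with $\int f\,d\Pi\ge a$ for all $f\in\mathcal C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stencil}}

Apply Lemmas~\ref{lem:dual} and~\ref{lem:sep} to the functions $g\mapsto W(w)^2+w[g]^2$, with any $a>\lambda_s$. These functions are convex in $w$, so the corresponding average of stencils has $W^2+\beta^2<a$. Conversely, by \eqref{eq:psi}, every stencil satisfies
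\[
\sqrt{s\lambda_s}=\psi'(0)\le W\sqrt{s-1}+\beta\le\sqrt{s(W^2+\beta^2)}.
\]
Along a minimizing sequence the Cauchy--Schwarz step becomes an equality, which gives the two limits. \qed

\subsection{Proof of Theorem~\ref{thm:linear}(i) and (ii)}\label{app:upper}

Take a model in $\cN_n(\rho)$. Because of the clipping, all points used after the pilot lie in a deterministic interval shrinking to $\theta_0$. Let $\omega_n\to0$ be the oscillation of $\alpha^{(s)}$ on this interval. For $\theta_0+x$ in it, put
\begin{equation}\label{eq:f}
f(x)=(\alpha+u)(\theta_0+x)-\wh Lx^s/s!,\qquad\text{so that}\qquad |f|_s\le\rho+\omega_n+|\wh L-L|.
\end{equation}
Given the pilot, $T_n^{\rm lin}$ has mean $\wh h^{-1}w[f(\wh h\,\cdot)]$, and the target is $f'(0)$. By \eqref{eq:h}, the squared conditional bias is at most
\[
\beta^2\wh h^{2s-2}|f|_s^2\le\beta^2\eps_n^{2s-2}\rho_0^{2/s-2}(U/V)^{2-2/s}\bigl(\rho+\omega_n+|\wh L-L|\bigr)^2.
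\]
The choice of $m_j$ and the Cauchy--Schwarz inequality give $W^2/n\le\sum_jw_j^2/m_j\le W^2/n_2$. Hence the conditional variance is
\[
(1+o(1))\frac{W^2\sigma_0^2}{2n\wh h^2}=(1+o(1))\,W^2\eps_n^{2s-2}\rho_0^{2/s}(V/U)^{2/s},
\]
where the $o(1)$ has a deterministic bound. Take expectations and use Lemma~\ref{lem:pilot} and Proposition~\ref{prop:stencil}. This proves (ii). For $\rho=0$, the squared conditional bias has expectation $o(\eps_n^{2s-2})$, which proves (i). \qed

\subsection{Tilted Models and Proof of Theorem~\ref{thm:linear}(iii)}\label{app:tilt}

From now on, $\chi:\R\to[0,1]$ is a smooth function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

Fix $\rho>0$, $M\ge1$ and $\gamma\in(0,1)$. Clip $\xi$ at a high fixed level, then center and normalize it. By Assumptions~\ref{a:var} and~\ref{a:ui}, this gives a constant $K$ and functions $\phi_\theta$, for $\theta$ near $\theta_0$, such that under $\nu_\theta$
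\begin{equation}\label{eq:phi}
|\phi_\theta|\le K,\qquad \E\phi_\theta(\xi)=0,\qquad \E\,\xi\phi_\theta(\xi)=1,\qquad \E\phi_\theta(\xi)^2\le\frac1{\gamma\sigma_0^2}.
\end{equation}
For $|a|\le1/(2K)$, the law $(1+a\phi_\theta)\nu_\theta$ has mean $a$. Its maximal coupling with $\nu_\theta$ has mean squared distance at most $2\E[\xi^2|a\phi_\theta(\xi)|]=O(|a|)$.

For $0\le b\le M$ and $g\in b\cF_M$, define
\[
u_g(\theta_0+x)=\gamma\eps_n^s\,\chi(x/\sqrt{\eps_n})\,g(\rho^{1/s}x/\eps_n).
\]
Let $Y_g$ be the model in which $\nu_\theta$ is tilted with $a=u_g(\theta)=O(n^{-1/2})$. By Kolmogorov's theorem, the derivatives of $g$ of order less than $s$ are $O(b)$. Leibniz's rule then gives $|u_g|_s\le b(\gamma\rho+O(\sqrt{\eps_n}))$. So for large $n$, uniformly in $b$ and $g$,
\begin{equation}\label{eq:tilt}
Y_g\in\cN_n(b\rho),\qquad u_g'(\theta_0)=\gamma\rho^{1/s}\eps_n^{s-1}g'(0).
\end{equation}

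Now let $T$ be a linear FD estimator, and consider $Y_\psi$ and $Y_{-\psi}$. Each run contributes $O(1/n)$ to the Kullback--Leibler divergence between them. Hence the two laws of the pilot, including the auxiliary randomness, are $o(1)$ apart in total variation.

Given the pilot, write $T=c_*+\sum_ic_iY(\theta_i)$. Put $y^2=\gamma^2\sigma_0^2\sum c_i^2$ with $y\ge0$, where the sum is over $|\theta_i-\theta_0|\le2\sqrt{\eps_n}$. For large $n$, the conditional variance is at least $y^2$ under both models. By the Cauchy--Schwarz inequality, $|\sum_ic_iu_\psi(\theta_i)|\le y\sqrt{s-1}$. The average of the two conditional MSEs is therefore at least
\[
y^2+\bigl(u_\psi'(\theta_0)-y\sqrt{s-1}\bigr)_+^2\ \ge\ \frac{u_\psi'(\theta_0)^2}{s}=\gamma^2\lambda_s\rho^{2/s}\eps_n^{2s-2}.
\]
Integrate against the minimum of the two pilot laws, and let $\gamma\to1$. \qed

\section{Proofs in Section~\ref{sec:nonlinear}}\label{app:nonlinear}

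\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{app:gap}

\textbf{Lower bound.} For every bounded rule $t$ and every $A>0$, there is a function $d$ with
\begin{equation}\label{eq:oned}
\psi_A'(0)^2\,\E\bigl(d(aA+Z)-a\bigr)^2\le\risk(t,a\psi_A)\qquad\text{for all }a\in\R.
\end{equation}
To see this, take independent $X_1,\dots,X_N$, normal with mean $aA$ and variance $N$. Answer the query $x_i$ by $\psi_A(x_i)X_i/A$ plus independent normal noise of variance $N(1-\psi_A(x_i)^2/A^2)$. This reproduces the observations under $a\psi_A$. The mean $\bar X$ is sufficient and has the law of $aA+Z$, so the Rao--Blackwell theorem gives \eqref{eq:oned}.

Let $m(A)$ be the minimax MSE for a unit-variance normal mean in $[-A,A]$. On $\cF_A$ a rule can be clipped without increasing its risk, so $\kappa_s\ge C_s^2A^{-2/s}m(A)$. \citet{DLM90} show that $m(A)\ge\frac45A^2/(1+A^2)$, and $A^2=s-1$ gives $\kappa_s\ge\frac45\lambda_s$. The van Trees inequality with the squared-cosine prior gives $m(A)\ge A^2/(A^2+\pi^2)$ \citep{GL95}, and $A^2=\pi^2(s-1)$ gives $\kappa_s\ge\pi^{-2/s}\lambda_s$.

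\medskip\noindent\textbf{Strict upper bound.} Consider the rules whose risk on $\{|g|_s\le1\}$ is a continuous function of $\bar g\in\cK$ alone. Let $\mathcal C$ be the set of these risk functions. We show that every prior $\Pi$ has some $f\in\mathcal C$ with $\int f\,d\Pi<\lambda_s$. Lemma~\ref{lem:sep} then gives a random choice among finitely many rules whose largest risk is less than $\lambda_s$, and so $\kappa_s<\lambda_s$.

Splitting a share $p$ equally between $x$ and $-x$ measures the odd part of $g$ at $x$ with variance $1/p$. A stencil with shares $p_j$ thus has risk $\sum_jw_j^2/p_j+w[\bar g]^2$. Rational shares close to $|w_j|/W$ bring the first term arbitrarily close to $W^2$. By Lemma~\ref{lem:dual}, this handles every prior that is not concentrated on $\{\pm\bar\psi\}$.

For the remaining priors we use a nonlinear rule. Put $A=\sqrt{s-1}$, $k=\lfloor s/2\rfloor$, and write $\psi=z^s\varphi_s(\cdot/z)$. Measure the odd part at $z$ with share $1-p$, obtaining $X$. For an integer $R$, measure it at $2Rz,4Rz,\dots,2kRz$ with share $p/k$ each. Let $P$ be the odd polynomial of degree less than $s$ that interpolates these $k$ measurements, and return
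\[
t=P'(0)+\psi'(0)\tanh\bigl(A(X-P(z))\bigr).
\]
The error is unchanged when an even function or a polynomial of degree less than $s$ is added to $g$. The risk is continuous in $\bar g$, so it belongs to $\mathcal C$.

At $g=\pm\psi$ the distant measurements have mean zero, so $P'(0)$ and $P(z)$ are $O(1/R)$ in $L^2$. Letting $R\to\infty$ and then $p\to0$, both risks tend to
\[
s\lambda_s\,\E\bigl(\tanh(A(A+Z))-1\bigr)^2.
\]
The expectation is the Bayes risk for estimating a uniform sign $a$ from $aA+Z$. The posterior mean is not linear, so this is strictly less than the best linear risk $1/(1+A^2)=1/s$. Suitable $p$ and $R$ therefore give risk less than $\lambda_s$ at both $\psi$ and $-\psi$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

The idea is to learn $g$ roughly on a wide interval, and then to replace it by a bounded function with almost the same $|\cdot|_s$. We need two facts.

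First, if $X\subset[-2,2]$ contains $s$ fixed points, polynomial interpolation gives
\begin{equation}\label{eq:interp}
\max_{k<s}\max_{[-2,2]}|F^{(k)}|\le C\bigl(|F|_s+\max_X|F|\bigr).
\end{equation}
By the Arzel\`a--Ascoli theorem, for each $\gamma\in(0,1)$ there are then a finite $X$ and $\gamma'\in(0,1)$ such that the left side is at most $\gamma$ whenever $|F|_s\le2$ and $\max_X|F|\le3\gamma'$.

Second, let $F$ on $[-2,2]$ have $|F|_s\le1$ and $F^{(k)}(0)=0$ for $k<s$. Then $F$ has an extension in $\cF_{M_0}$, with $M_0$ depending only on $s$. Indeed, continue $F$ beyond $\pm2$ by its Taylor polynomial of degree $s-1$ there, multiplied by $\chi((x\mp2)/H)$. The $s$th derivative of this continuation is $O(1/H)$, so a large fixed $H$ works.

\medskip\noindent\textbf{First stage.} Fix $c\in(0,1)$ with $c^2$ rational. Let $\gamma$ be small, as specified below, and take the corresponding $X$ and $\gamma'$. For $R\ge1$, put $G(y)=R^{-s}g(Ry)$, so that $|G|_s=|g|_s$. Spread the share $1-c^2$ evenly over $RX$. This measures $G$ on $X$ with largest error $e$, where $\E e^2=O(R^{-2s})$.

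Fix a sequence of functions with $|\cdot|_s\le1$ whose restrictions to $X$ are dense among all such restrictions. Let $\wh G$ be the first one whose largest misfit on $X$ is within $\gamma'$ of the infimum. If $|g|_s\le1$, then $\max_X|G-\wh G|\le2e+\gamma'$. For general $g$, comparison with the Taylor polynomial of $G$ gives the same bound plus $C|g|_s$.

\medskip\noindent\textbf{Second stage.} Subtract from $\wh G$ its Taylor polynomial of degree $s-1$ at $0$, and let $F\in\cF_{M_0}$ extend the result from $[-2,2]$. Put
\[
\wt G=F+\chi\cdot(G-\wh G),\qquad \wt g(x)=cR^s\wt G(x/R),\qquad M=(M_0+1)R^s.
\]
Suppose that $|g|_s\le1$ and $e\le\gamma'$. Almost everywhere on $[-2,2]$,
\[
\wt G^{(s)}=(1-\chi)\wh G^{(s)}+\chi G^{(s)}+O(\gamma),
\]
and elsewhere $\wt G=F$. Choose $\gamma$, depending only on $c$ and $s$, so that $|\wt G|_s\le1/c$. Then $\wt g\in\cF_M$.

Let $t_0$ be an $N_0$-step rule with risk at most $\kappa_s+\delta/2$ on $\cF_M$. By \eqref{eq:kolm} we may clip it so that $|t_0|\le C_sM^{1-1/s}$. The value $\wt g(x)$ equals $c\chi(x/R)g(x)$ plus a known quantity. Measuring $g(x)$ with share $c^2/N_0$ therefore measures $\wt g(x)$ with variance at most $N_0$, and we add normal noise to make it exactly $N_0$. No query outside $[-2R,2R]$ is needed. Run $t_0$ on these observations and return
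\[
t=R^{s-1}\wh G'(0)+t_0/c.
\]
Since $\wt g'(0)=c\,(g'(0)-R^{s-1}\wh G'(0))$, the error is $(t_0-\wt g'(0))/c$.

For every $g$ and all noise values, \eqref{eq:interp} and the clipping give
\[
|t-g'(0)|\le CR^{s-1}(1+|g|_s+e),
\]
with $C$ independent of $R$. This proves \eqref{eq:growth}. If $|g|_s\le1$, the event $\{e\le\gamma'\}$ contributes at most $c^{-2}(\kappa_s+\delta/2)$ to the risk. Its complement contributes $O(R^{2s-2}\E e^2)=O(R^{-2})$. Take $c$ close to $1$ and then $R$ large. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

It is enough to treat an arbitrary sequence of models from $\cN_n(\rho_0)$. Let $c=1/(1+\delta)$, and define $f$ and $\omega_n$ as in \eqref{eq:f}. Put $g(x)=f(\wh hx)/a_n$ on a bounded interval containing $0$ and all queries. Given the pilot, \eqref{eq:feed} equals $g(x_i)+\zeta_i$, where
\[
|g|_s\le\Gamma_n=\frac{c\,(\rho_0+\omega_n+|\wh L-L|)}{\rho_0V},\qquad
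\zeta_i=\frac{c\sqrt N}{U}\,\zeta_i'+\sqrt{N(1-c^2)}\,Z_i.
\]
Here $\zeta_i'$ is the centered batch mean multiplied by $\sqrt{2n/N}/\sigma_0$. By \eqref{eq:h}, the squared error of $T_n^\delta$ is $c^{-2}\rho_0^{2/s}\eps_n^{2s-2}Q_n$, where
\[
Q_n=U^{2-2/s}V^{2/s}(t-g'(0))^2.
\]

Under $Y$, Assumptions~\ref{a:var} and~\ref{a:ui} give Lindeberg's condition along any sequence of points tending to $\theta_0$. Passing to a model in $\cN_n(\rho_0)$ changes $\zeta_i'$ by $O(n^{-1/5})$ in $L^2$. Hence the conditional law of $\zeta_i'$ given the past tends to the standard normal law, together with its second moment, uniformly over the past.

By Lemma~\ref{lem:pilot}, there are pilot events of probability tending to one on which $\Gamma_n\le1$ and $U,V\to1$ uniformly. Convolution with a fixed normal density turns weak convergence into convergence in total variation. On these events, the conditional law of the $N$ observations is therefore within $o(1)$ of their law in the Gaussian problem for $g$. By Lemma~\ref{lem:local},
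\begin{equation}\label{eq:trunc}
\limsup_n\E\min\{Q_n,k\}\le\kappa_s+\delta\qquad\text{for every }k<\infty.
\end{equation}

It remains to remove the truncation. By \eqref{eq:growth},
\[
Q_n\le CU^{2-2/s}V^{2/s}\Bigl(1+V^{-2}\bigl(1+(\wh L-L)^2\bigr)+U^{-2}\sum_i\zeta_i'^2+\sum_iZ_i^2\Bigr).
\]
After expanding, every factor that depends on the pilot converges to a constant in $L^1$, by Lemma~\ref{lem:pilot}. The variables $\zeta_i'^2$ and $Z_i^2$ have bounded conditional means given the pilot. They are also uniformly integrable, since they converge in law together with their means. So $Q_n$ is uniformly integrable, and \eqref{eq:trunc} gives $\limsup_n\E Q_n\le\kappa_s+\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

The upper bound follows from (ii) with $\eta=\rho/|L|$ and $\delta\to0$. The lower bound follows from the next lemma with $b=1$, on letting $\delta\to0$ and $M\to\infty$.

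\begin{lemma}\label{lem:reduce}
Fix $\rho>0$, $M\ge1$ and $\delta>0$. For all large $n$, every estimator $T$ yields a bounded rule $t$ such that
\[
\risk(t,g)\le(1+\delta)\rho^{-2/s}\,\cR_n(T,b\rho)+\delta\qquad(0\le b\le M,\ g\in b\cF_M).
\]
\end{lemma}

\begin{proof}
Use the models $Y_g$ of Appendix~\ref{app:tilt}, with $\gamma^{-2}=1+\delta$. The rule knows $Y$, and will simulate $T$ under $Y_g$ without knowing $g$.

\emph{Brownian observations.} Take $N=n^2$ and $\Lambda=(\gamma\eps_n^s)^{-2}=2n/(\gamma\sigma_0)^2$. An observation at $x$, multiplied by $\sqrt\Lambda/N$, is the increment over time $\Lambda/N$ of a Brownian motion with drift $\gamma\eps_n^sg(x)$. Multiplying by the cutoff and adding independent noise turns the drift into $u_g(\theta)$, where $\theta=\theta_0+\eps_n\rho^{-1/s}x$. The path between grid times can be filled in with Brownian bridges. Thus the rule can watch Brownian motions with drifts $u_g(\theta)$, at points $\theta$ of its choice, for a total time $\Lambda$. Starting a new motion wastes at most $\Lambda/N$, so $2n$ starts waste $O(1)$.

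\emph{One run.} If $T$ requests a point with $|\theta-\theta_0|>2\sqrt{\eps_n}$, draw from $Y(\theta)$. Otherwise start a new motion $\mathsf B$ with drift $a=u_g(\theta)$. We use the embedding of \citet{Skorokhod65}. There is an independent random interval in $[-K,K]$ whose exit time $\tau$, under zero drift, makes $\mathsf B_\tau$ distributed as $\phi_\theta(\xi)$ and has $\E\tau=\E\phi_\theta(\xi)^2$. As $\tau$ is at most the exit time of $[-K,K]$, $\E\tau^2$ is bounded. Draw $\xi$ from $\nu_\theta$ conditioned on $\phi_\theta(\xi)=\mathsf B_\tau$, and give $\alpha(\theta)+\xi$ to $T$.

The likelihood ratio of drift $a$ against zero drift is $\exp(a\mathsf B_\tau-a^2\tau/2)$. It is at most $e^{|a|K}$, and it differs from $1+a\mathsf B_\tau$ by at most $Ca^2(1+\tau)$. The density of the simulated $\xi$ is its conditional expectation given $\xi$. That density is therefore within $O(a^2)$ of $1+a\phi_\theta$ in $L^2(\nu_\theta)$. Since $1+a\phi_\theta\ge1/2$, the $\chi^2$ divergence from the law of $Y_g(\theta)$ is $O(a^4)=O(n^{-2})$, and so is the Kullback--Leibler divergence.

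\emph{All runs.} First ignore the time limit. By the chain rule and Pinsker's inequality, the simulated transcript is within $O(n^{-1/2})$ in total variation of the transcript under $Y_g$. By \eqref{eq:phi} and the bound on the likelihood ratio, the conditional means of the stopping times sum to at most $(\gamma+o(1))\Lambda$. Their conditional variances are bounded. By Chebyshev's inequality for martingales, the time limit is exceeded with probability $O(1/n)$. In that case return $0$. Otherwise return
\[
\frac{T_n-\alpha'(\theta_0)}{\gamma\rho^{1/s}\eps_n^{s-1}},
\]
clipped to the range of $g'(0)$ over $M\cF_M$. Clipping does not increase the loss and makes it bounded. By \eqref{eq:tilt}, the risk is at most $\gamma^{-2}\rho^{-2/s}\cR_n(T,b\rho)+o(1)$, uniformly in $T$, $b$ and $g$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:adm}}

Put $A=\sqrt{s-1}$ and $J(d,a)=s\lambda_s\E(d(aA+Z)-a)^2$. Apply Lemma~\ref{lem:reduce} with $\rho=\rho_0$, letting $M\to\infty$ and $\delta=\delta_n\to0$ slowly. Together with \eqref{eq:oned}, it gives functions $d_n$ such that, for each $a$ and all large $n$,
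\[
J(d_n,a)\le(1+\delta_n)\rho_0^{-2/s}\cR_n(T,|a|\rho_0)+\delta_n.
\]
The unique Bayes estimator for a standard normal prior on $a$ is $d^*(x)=Ax/s$. It satisfies
\[
J(d^*,a)=\lambda_s(s-1+a^2)/s=\rho_0^{-2/s}\Phi(|a|\rho_0).
\]

Suppose that $\cR_n(T,\rho_1)$ tends to a limit below $\Phi(\rho_1)$ along a subsequence. The case $a=0$ shows that $d_n$ is bounded in $L^2$ of the standard normal law, so a further subsequence has a weak limit $d$. Each $J(\cdot,a)$ is convex, and it is lower semicontinuous by Fatou's lemma. Hence it is weakly lower semicontinuous. Thus $J(d,a)\le J(d^*,a)$ for all $a$, with strict inequality at $a=\rho_1/\rho_0$. The first statement makes $d$ a Bayes estimator, so $d=d^*$ almost everywhere. This contradicts the second. \qed

\subsection{Proof of Proposition~\ref{prop:baire}}

Let $r_n(\alpha)$ be $n^{1-1/s}$ times the MSE, and suppose that $r_n\to0$ on $\mathcal O$. The likelihood is continuous in $\alpha$, so $r_n$ is lower semicontinuous by Fatou's lemma. By Baire's theorem, there are $n_0$ and a ball in $\mathcal O$, with center $\alpha$ and radius $\rho$, on which $r_n\le1$ for all $n\ge n_0$.

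For $A>0$, let $u_n(\theta)=An^{-1/2}\sin(k_n(\theta-\theta_0))$, where $k_n^s=\rho\sqrt n/(2A)$. For large $n$, $\alpha+u_n$ lies in the ball. The Kullback--Leibler divergence of its transcript from that of $\alpha$ is at most $A^2$. Hence events whose probability vanishes under $\alpha$ also have vanishing probability under $\alpha+u_n$. In particular, $n^{(s-1)/(2s)}(T_n-\alpha'(\theta_0))\to0$ in probability under $\alpha+u_n$. It follows that
\[
\liminf_nr_n(\alpha+u_n)\ge A^{2-2/s}(\rho/2)^{2/s},
\]
which exceeds $1$ for large $A$. This is a contradiction. \qed

\section{Proofs in Section~\ref{sec:impl}}\label{app:impl}

Multiplying the nodes by $z$ and dividing the weights by $z$ changes $(W,\beta)$ to $(W/z,\beta z^{s-1})$. For $s=3$, the node $1$ has $(W,\beta)=(1,1/6)$, and $z=18^{1/6}$ gives $W^2+\beta^2=\lambda_3$.

Let $s=5$ and $r=\sqrt{2/3}$, so that $q=(1-r)/(1+r)$ and $c_0=3(1-r)/r$. The sums $\sum_{j\ge0}j^k(-q)^j$ for $k=0,\dots,4$ are
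\[
\frac{1+r}2,\qquad-\frac1{12},\qquad-\frac r{12},\qquad-\frac1{24},\qquad0.
\]
Hence the weights \eqref{eq:weights} satisfy $\sum_jw_j(2j+1)=1$ and $\sum_jw_j(2j+1)^3=0$. Also $W=\frac12+c_0/(1-q)=\frac54$.

For odd $g$, Taylor's formula gives $w[g]-g'(0)=\int_0^\infty H g^{(5)}$, where $24H(x)=\sum_jw_j(2j+1-x)_+^4$. Put
\[
Q(y)=\sum_{j\ge0}(-q)^j(y+2j)^4=\frac{1+r}2y^4-\frac23y^3-2ry^2-\frac43y.
\]
For $x=2j+1-y>0$ with $0<y<2$, we have
\[
24H(x)=c_0(-q)^jQ(y)+\tfrac12y^4\mathbf 1_{\{j=0\}}.
\]
By Descartes' rule, each of $Q$ and $c_0Q+y^4/2$ has one positive root and is negative between $0$ and that root. Moreover, $Q(2)=0$ and $c_0Q(1)+\frac12=\frac12-\frac3{2r}<0$. Thus $H$ has the sign of $-\varphi_5^{(5)}$, and
\[
\beta=\int_0^\infty|H|=\varphi_5'(0)-w[\varphi_5]=\frac5{24}-\frac54\cdot\frac2{15}=\frac1{24}.
\]
The truncated weights $w'$ satisfy $\sum_j|w_j'-w_j|(2j+1)^5\to0$, so their $(W,\beta)$ tends to $(5/4,1/24)$. After dilation by $z=15^{1/5}$, we get $W^2+\beta^2\to\frac{125}{64}15^{-2/5}=\lambda_5$.

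Finally, a four-point stencil with nodes $1$ and $x>1$ has weights $x^2/(x^2-1)$ and $-1/(x^3-x)$. Testing it on the fifth power gives $\beta\ge x^2/120$. With $y=(x-1)/\sqrt x$, we have $W\sqrt x=y+1/y\ge2$. So the dilation invariant $W^4\beta$ is at least $2/15$, and
\[
W^2+\beta^2\ge5\cdot4^{-4/5}(W^4\beta)^{2/5}\ge5\cdot4^{-4/5}(2/15)^{2/5}>0.736.
\]

\end{document}
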